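\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\minhash}{\mathrm{minHash}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\mrg}{\mathrm{merge}}
\newcommand{\pred}{\mathrm{pred}}
\DeclareMathOperator{\lcm}{lcm}

\title{Exact Minwise Independence under Insertion and Deletion\\
of Features, with Optimal Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\minhash$ sketch of Broder et al.\ estimates Jaccard similarity by
ranking the $d$ features of a dataset with a minwise independent permutation.
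Pratap and Kulkarni asked how to update this permutation when features are
inserted and deleted. After $n$ insertions at random positions, their
permutation satisfies the minwise condition for a given $k$-sparse point with
probability $1-O(kn/d)$. We preserve minwise independence exactly, for all
points and arbitrary positions, and we determine how much randomness this
takes. Our main theorem is that, for $d\ge 40$, \emph{every} minwise
independent family of $N$ permutations of $d$ features extends to one on $d+1$
features with $\lcm(N,d+1)$ members, the least number possible. Thus an
insertion needs no fresh randomness unless $d+1$ is a prime power, and a family
of the optimal size $\lcm(1,\dots,d)$ can be kept optimal through any number of
insertions. This construction takes time polynomial in $N$. We also give an
algorithm with polylogarithmic expected update time that uses $1+o(1)$ fair
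bits per added dimension, in expectation and amortized. The constant $1$ is
best possible, and a memoryless rule that works for all minwise independent
permutations needs at least $\log_2(d+1)-1$ bits per insertion.
\end{abstract}

\section{Introduction}

Broder, Charikar, Frieze and Mitzenmacher~\cite{BCFM} identified the property
of a random permutation that makes the $\minhash$ sketch work. View a binary
data point as the set $X\subseteq[d]$ of its non-zero features, and put
$\minhash_\pi(X)=\min_{x\in X}\pi(x)$. If $\pi$ is \emph{minwise independent},
meaning that all members of a set are equally likely to be ranked first in it,
then for non-empty $X$ and $Y$
\[
\Pr[\minhash_\pi(X)=\minhash_\pi(Y)]=\frac{|X\cap Y|}{|X\cup Y|}.
\]
The notion is useful because far fewer than $d!$ permutations suffice. The size
of a minwise independent family is a multiple of
$L_d:=\lcm(1,\dots,d)=e^{d+o(d)}$~\cite{BCFM}, and Takei, Itoh and
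Shinozaki~\cite{TIS} constructed, for each fixed $d$, a family of size exactly
$L_d$.

Feature sets change, as when words enter and leave the dictionary of a text
corpus. Pratap and Kulkarni~\cite{PK} proposed to keep the order of the old
features and to fit each new feature into it, so that stored sketches can be
updated in place. Their algorithm $\mathrm{liftPerm}$ ranks a feature inserted
at position $r$ immediately before the old feature $r$. Their main theorem
says that, for uniformly random $r$ and a point with at most $k$ ones, the
minwise condition survives with probability $1-O(k/d)$. For $n$ insertions the
bound is $1-O(kn/d)$. The loss is inherent in the rule, since the old feature
$r$ is never first in a set that also contains the new one. They leave dense
data and adversarial positions open.

If randomness is free, the folklore way of growing a random permutation
settles both questions: give the new feature an independent uniform rank in
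$[d+1]$ (see Proposition~\ref{prop:criterion}). But this multiplies the size of
the family by $d+1$ at each step. It therefore brings back the factorial growth
that minwise independence was introduced to avoid.

\medskip
\noindent\textbf{Problem statement: exact $\minhash$ for a changing feature
set.} We are given a minwise independent permutation, followed by a sequence of
feature insertions and deletions. The sequence is arbitrary and is revealed
online, but it does not depend on the random choices. We must keep the
permutation exactly minwise independent, never reorder two surviving features,
and use as little randomness as possible.

\subsection{Our contribution}

There are two standard measures of randomness: the size of a family that is
sampled uniformly, and the expected number of fair bits read by a sampler. We
find the exact optimum for the first and the leading term for the second.
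Logarithms are to base $2$, and Table~\ref{tab:compare} compares the results.

\begin{itemize}
\item \textbf{Contribution 1.} For $d\ge40$, every minwise independent family
of size $N$ on $d$ features extends to one of size $\lcm(N,d+1)$ on $d+1$
features, and to no smaller one (Theorem~\ref{thm:main}). Consequently every
optimal family on $d\ge 40$ features is the start of an infinite chain of
optimal families (Corollary~\ref{cor:chain}). The online problem thus has the
same answer, in all these dimensions at once, as the static problem solved
in~\cite{TIS}.

\item \textbf{Contribution 2.} Into any minwise independent permutation we
insert $n$ features with at most $n+3\log(d+n)+5$ fair bits in expectation
(Theorem~\ref{thm:batch}). If insertions and deletions arrive online and the
dimension peaks at $D$, we use
\[
(D-d)\bigl(1+O(1/\log D)\bigr)+O(\log^2D)
\]
bits in total and polylogarithmic time per update, both in expectation
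(Theorem~\ref{thm:dynamic}). Starting from $d=1$, every exact algorithm needs
$D-1$ bits.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Order-preserving insertion rules.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Rule & Guarantee & Positions & Randomness per insertion\\
\midrule
\cite{PK} & probability $1-O(kn/d)$ & random & $\log d$ bits (the position)\\
Uniform rank & exact, all points & arbitrary & $\log(d+1)$ bits\\
Theorem~\ref{thm:main} & exact, all points & arbitrary &
 none unless $d+1$ is a prime power\\
Theorem~\ref{thm:dynamic}(b) & exact, all points & arbitrary &
 $1+o(1)$ bits, amortized\\
\bottomrule
\end{tabular}
\end{table}

The rule of Contribution~1 is computed from the whole family, in time
polynomial in $N$ and hence at least exponential in $d$. Contribution~2 is the
efficient one. We do not obtain an efficient rule with the exactly optimal
family size.

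\subsection{Our techniques and their advantages}

We first reduce minwise independence of the extended permutation to a list of
exact counting conditions on the rank of the new feature. To meet them without
randomness, we assign to each permutation in the family an old feature, its
\emph{anchor}, and rank the new feature next to it. This much follows
$\mathrm{liftPerm}$. We choose the anchors by the rounding method of Beck and
Fiala~\cite{BF}, which gets all counts approximately right. We then decide on
which \emph{side} of its anchor the new feature goes. Each such decision
affects only one count, so the rounding errors can be removed independently of
one another.

For the efficient algorithm, we order a block of new features among themselves
and interleave it with the old ones. Only the separate distributions of the
ranks taken by the block matter. A single random real number can therefore
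drive all these ranks, and the interleaving has at most $nd+1$ outcomes instead
of $\binom{d+n}{n}$.

The first rule depends on the family, and the second shares randomness between
insertions. Theorem~\ref{thm:barrier} shows that a rule which does neither
saves at most one bit over the uniform rank.

\subsection{Relation to other work on sketches for Jaccard similarity}

The earlier constructions of small exact families known to us fix the dimension
in advance. They include a family of size at most $4^d$ and a non-uniform
distribution supported on $O(d2^d)$ permutations~\cite{BCFM}, and the optimal
family of~\cite{TIS}, for which Shinozaki and Itoh gave a polynomial time
sampler~\cite{SI}. Restricting a family to fewer features is easy; see the
overview in~\cite{IR}. Theorem~\ref{thm:main} goes in the opposite direction.

If a relative error is allowed and feature names come from a fixed universe,
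hashing the names needs much shorter seeds~\cite{Indyk,CHL,CHLW}. Those
families are not exactly minwise independent. Work on dynamic streams, such
as~\cite{BSS}, lets the data points change over a fixed universe, which is a
different problem.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} collects the definitions and known facts.
Section~\ref{sec:insertion} treats single and then multiple insertions.
Section~\ref{sec:deletion} adds deletions, and Section~\ref{sec:conclusion}
lists open questions.

\section{Background}\label{sec:background}

We call $\pi(x)$ the \emph{rank} of feature $x$ under $\pi\in S_d$, and we put
$\min\emptyset=\infty$.

\begin{definition}[Minwise independence~\cite{BCFM}]\label{def:minwise}
A random permutation $\pi\in S_d$ is \emph{minwise independent} if
$\Pr[\pi(x)=\min\pi(U)]=1/|U|$ whenever $x\in U\subseteq[d]$. A non-empty
family $F\subseteq S_d$ is minwise independent if a uniformly random member of
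$F$ is.
\end{definition}

For such a family $|F|/|U|$ is always an integer, so $L_d$ divides $|F|$.

Let $\pred_\pi(x)=\{y:\pi(y)<\pi(x)\}$. For $A\subseteq[d]$ and
$x\in[d]\setminus A$, we call
\[
C(A,x)=\{\pi\in S_d:\pred_\pi(x)=A\}
\]
a \emph{cell} of \emph{level} $j=|A|+1$. For each $j\in[d]$ the cells of level
$j$ partition $S_d$. Under the uniform distribution on $S_d$, each of them has
probability
\[
w_d(j)=\frac{(j-1)!\,(d-j)!}{d!}=\frac1{d\binom{d-1}{j-1}}.
\]
The following characterization is from~\cite{BCFM}; see also~\cite{TI}. We
include the short proof.

\begin{prop}\label{prop:cells}
A random $\pi\in S_d$ is minwise independent if and only if, for every $j$,
each cell of level $j$ has probability $w_d(j)$. In that case each $j$-set is
the set of the $j$ lowest-ranked features with probability $1/\binom dj$.
\end{prop}

\begin{proof}
Fix $x$. For $B\subseteq[d]\setminus\{x\}$ we have
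\[
\Pr\bigl[\pi(x)=\min\pi([d]\setminus B)\bigr]
=\sum_{A\subseteq B}\Pr[\pi\in C(A,x)].
\]
By M\"obius inversion, the left-hand sides and the cell probabilities determine
each other. Hence the former agree with their values under the uniform
distribution exactly when the latter do. For the last assertion with $j\ge1$,
the event for a set $A$ is the disjoint union of the $j$ cells
$C(A\setminus\{x\},x)$ with $x\in A$, and $j\,w_d(j)=1/\binom dj$.
\end{proof}

We also use the estimate of Rosser and Schoenfeld~\cite[Theorem~10]{RS}
\begin{equation}\label{eq:RS}
\sum_{p\le t,\ p\text{ prime}}\ln p>0.84\,t\qquad(t\ge101).
\end{equation}

\section{Algorithms for feature insertion}\label{sec:insertion}

\begin{table}[ht]
\centering\small
\caption{Notation.}
\begin{tabular}{lc|lc}
\toprule
Dimension before insertion & $d$ & Number of new features & $n$\\
Given family and its size & $F,\ N$ & Rank of a single new feature & $\rho$\\
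Point before and after insertion & $X,\ X'$ & Order of the new features & $\sigma$\\
Old and new sketch & $h_{old},\ h_{new}$ & Ranks they occupy & $R_1<\dots<R_n$\\
\bottomrule
\end{tabular}
\end{table}

We name the new features $d+1,\dots,d+n$. Placing them at other positions of
the data vector is a fixed renaming of the features. It affects neither
Definition~\ref{def:minwise} nor the sketch values, so all results below hold
for arbitrary positions.

\subsection{One feature insertion at a time -- $\mathrm{exactLift}$}

For $\pi\in S_d$ and $\rho\in[d+1]$, let $\lift(\pi,\rho)$ be the permutation
$\pi'\in S_{d+1}$ with
\[
\pi'(d+1)=\rho,\qquad
\pi'(x)=\pi(x)+\mathbf 1[\pi(x)\ge\rho]\quad(x\in[d]).
\]
Each member of $S_{d+1}$ has this form for exactly one pair $(\pi,\rho)$. A
family $F'\subseteq S_{d+1}$ \emph{extends} $F\subseteq S_d$ if, for a
uniformly random $\lift(\pi,\rho)\in F'$, the permutation $\pi$ is uniform on
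$F$.

Let $F$ be minwise independent of size $N$, and put
\[
q=\gcd(N,d+1),\qquad g=(d+1)/q,\qquad\text{so that}\quad gN=\lcm(N,d+1).
\]
Algorithm~\ref{alg:lift} splits the $d+1$ possible ranks into $g$ windows of
length $q$ and picks a window at random. The rank inside window $c$ is given by
a deterministic table $f_c:F\to[q]$, which we construct below. The sketch
update is the rule $\mathrm{liftHash}$ of~\cite{PK}, applied with our rank
$\rho$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\pi\in F$; $h_{old}=\minhash_\pi(X)$; the value $b\in\{0,1\}$ of the new
feature.}
\KwOut{$\pi'\in S_{d+1}$ and $h_{new}$.}
Choose $c\in\{0,\dots,g-1\}$ uniformly, once for all data points\;
$\rho\gets cq+f_c(\pi)$ and $\pi'\gets\lift(\pi,\rho)$\;
$h_{new}\gets h_{old}+\mathbf 1[h_{old}\ge\rho]$\;
\lIf{$b=1$}{$h_{new}\gets\min(h_{new},\rho)$}
\Return $\pi'$, $h_{new}$\;
\caption{$\mathrm{exactLift}(\pi,b,h_{old})$.}\label{alg:lift}
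\end{algorithm}

\begin{example}
Take $d=3$ and $F=S_3$, so that $q=g=2$. Call the features $x,y,z$ and list
them in order of rank. Let $f_0=f_1$ equal $1$ on $xyz,yzx,zxy$ and $2$ on the
other three orders. Writing $*$ for the new feature, the outputs are
\[
\begin{array}{lllllll}
c=0:&{*}xyz&{*}yzx&{*}zxy&x{*}zy&y{*}xz&z{*}yx\\
c=1:&xy{*}z&yz{*}x&zx{*}y&xzy{*}&yxz{*}&zyx{*}.
\end{array}
\]
Every ordered pair of features starts exactly one order and ends exactly one.
By Proposition~\ref{prop:cells}, these $12=L_4$ orders form a minwise
independent family.
\end{example}

\begin{theorem}\label{thm:main}
Let $d\ge40$, and let $F\subseteq S_d$ be any minwise independent family, of
size $N$. There are tables $f_0,\dots,f_{g-1}$, computable from $F$ in
deterministic time polynomial in $N$, with the following properties.
\begin{enumerate}
\item[(a)] If $\pi$ is uniform on $F$, then the output $\pi'$ of
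Algorithm~\ref{alg:lift} is uniform on a minwise independent family
$F'\subseteq S_{d+1}$ that extends $F$ and has exactly $\lcm(N,d+1)$ members.
\item[(b)] For every data point, $h_{new}=\minhash_{\pi'}(X')$.
\end{enumerate}
The size of every minwise independent family that extends $F$ is a multiple of
$\lcm(N,d+1)$.
\end{theorem}

\begin{remark}
If $d+1$ is not a prime power, then it divides $L_d$ and hence $N$. So $g=1$,
and Algorithm~\ref{alg:lift} is deterministic. If $d+1=p^a$ with $p$ prime,
then $p^{a-1}$ divides $N$, and $g$ is $1$ or $p$.
\end{remark}

\begin{corollary}\label{cor:chain}
Let $d\ge40$, and let $F_d\subseteq S_d$ be minwise independent of size $N$.
There are minwise independent families $F_t\subseteq S_t$ for all $t>d$, each
extending the preceding one, with $|F_t|=\lcm(N,L_t)$. If $N=L_d$, then every
$F_t$ has the minimum size $L_t$.
\end{corollary}

The corollary follows from Theorem~\ref{thm:main} by induction on $t$. We prove
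the theorem using Propositions~\ref{prop:criterion}, \ref{prop:round}
and~\ref{prop:lcm}. The first states what is required of the rank $\rho$.

\begin{prop}\label{prop:criterion}
Let $\pi\in S_d$ be minwise independent, and let $\rho\in[d+1]$ be a random
variable that may depend on $\pi$. Then $\pi'=\lift(\pi,\rho)$ is minwise
independent if and only if
\begin{equation}\label{eq:criterion}
\Pr[\rho\le j\mid\pi\in C]=\frac j{d+1}
\qquad\text{for every $j\in[d]$ and every cell $C$ of level $j$.}
\end{equation}
\end{prop}

\begin{proof}
Let $C=C(A,x)$ have level $j$. For $\pi\in C$, the new feature precedes $x$
exactly when $\rho\le j$. Hence
\begin{align*}
\Pr[\pred_{\pi'}(x)=A\cup\{d+1\}]&=w_d(j)\Pr[\rho\le j\mid\pi\in C],\\
\Pr[\pred_{\pi'}(x)=A]&=w_d(j)\Pr[\rho>j\mid\pi\in C].
\end{align*}
The values that Proposition~\ref{prop:cells} requires are, respectively,
\begin{equation}\label{eq:w}
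w_{d+1}(j+1)=w_d(j)\frac j{d+1}
\qquad\text{and}\qquad
w_{d+1}(j)=w_d(j)\Bigl(1-\frac j{d+1}\Bigr).
\end{equation}
So~\eqref{eq:criterion} is necessary. If it holds, then for each old feature
$x$ the set $\pred_{\pi'}(x)$ is distributed as under a uniform permutation.
Thus $x$ is first in each $U\ni x$ with probability $1/|U|$. When $U$ contains
the new feature, the probability left over for it is $1/|U|$ as well.
\end{proof}

The next proposition is the main step. It satisfies counting conditions of the
form~\eqref{eq:criterion} exactly, with no assumption on how the partitions
overlap.

\begin{prop}\label{prop:round}
Let $q\ge2$, and let $\mathcal P_1,\dots,\mathcal P_{q-1}$ be partitions of a
non-empty finite set $\Omega$. Suppose that, for all $i$ and all
$P\in\mathcal P_i$, we have $|P|\ge4q^2$ and $i|P|/q\in\mathbb Z$. Then there
is a map $f:\Omega\to[q]$ such that
\[
|\{\omega\in P:f(\omega)\le i\}|=\frac{i|P|}q
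\qquad\text{for all $i\in[q-1]$ and $P\in\mathcal P_i$.}
\]
It can be found in time polynomial in $|\Omega|$.
\end{prop}

\begin{proof}
We treat parts of different partitions as distinct, even if they are equal as
sets.

\smallskip\noindent\textbf{Step 1: choosing anchors.}
We find a map $a:\Omega\to[q-1]$ such that, for all $i$ and all
$P\in\mathcal P_i$,
\begin{equation}\label{eq:anchor}
|\{\omega\in P:a(\omega)<i\}|\ \le\ \frac{i|P|}q\ \le\
|\{\omega\in P:a(\omega)\le i\}|.
\end{equation}
Consider non-negative matrices $z=(z_{\omega,l})$, indexed by
$\Omega\times[q-1]$, whose rows sum to $1$. For $P\in\mathcal P_i$ put
\[
\alpha_P(z)=\sum_{\omega\in P}\sum_{l<i}z_{\omega,l},\qquad
\beta_P(z)=\sum_{\omega\in P}\sum_{l\le i}z_{\omega,l}.
\]
Let $s_0=0$, $s_{q-1}=1$, and $s_l=(l+\frac12)/q$ for $1\le l\le q-2$. We start
from the matrix $z^0_{\omega,l}=s_l-s_{l-1}$. For every $i\in[q-1]$ we have
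$s_{i-1}\le(i-\frac12)/q$ and $s_i\ge(i+\frac12)/q$. Since $|P|/(2q)\ge2q$,
this gives
\begin{equation}\label{eq:slack}
\alpha_P(z^0)\le\frac{i|P|}q-2q,\qquad
\beta_P(z^0)\ge\frac{i|P|}q+2q.
\end{equation}

Call a row \emph{decided} if it has an entry equal to $1$. Call a part
\emph{active} if it contains more than $2q$ undecided rows. While the number
$u$ of undecided rows is positive, we freeze the decided rows and replace $z$
by a vertex of the following polytope. Its variables are the entries of the
undecided rows. They are non-negative, each row sums to $1$, and
\[
\alpha_P(z)=\alpha_P(z^0),\quad\beta_P(z)=\beta_P(z^0)
\qquad\text{for every active part $P$.}
\]
A part that is active now was active in all earlier rounds. So the current
matrix lies in the polytope, which is therefore non-empty.

Each partition has at most $u/(2q)$ active parts. The number of equations is
thus at most $u+2(q-1)u/(2q)<2u$, and a vertex has fewer than $2u$ non-zero
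variables. Hence one of the $u$ rows has a single non-zero entry and becomes
decided. After at most $|\Omega|$ rounds all rows are decided, and we let
$a(\omega)$ be the column of the $1$ in row $\omega$.

Fix a part $P$, and consider the first moment at which it is not active. At
that moment $\alpha_P$ and $\beta_P$ still have their initial values. At most
$2q$ rows of $P$ change afterwards, and each row always contributes a number in
$[0,1]$ to either sum. So the final values differ from the initial ones by at
most $2q$, and~\eqref{eq:anchor} follows from~\eqref{eq:slack}.

\smallskip\noindent\textbf{Step 2: choosing sides.}
For each $i$ and each $P\in\mathcal P_i$, select exactly
\[
\frac{i|P|}q-|\{\omega\in P:a(\omega)<i\}|
\]
of the elements $\omega\in P$ with $a(\omega)=i$. This number is an integer,
and by~\eqref{eq:anchor} it lies between $0$ and the number of such elements.
Set $f=i$ on the selected elements, and $f=i+1$ on the other elements of $P$
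with anchor $i$. Each $\omega$ receives a value exactly once, from the part of
$\mathcal P_{a(\omega)}$ that contains it.

We have $f(\omega)\in\{a(\omega),a(\omega)+1\}$. Hence $a(\omega)<i$ implies
$f(\omega)\le i$, and $a(\omega)>i$ implies $f(\omega)>i$. The elements of
$P\in\mathcal P_i$ with $f\le i$ are therefore those with $a<i$ together with
those selected for $P$. There are $i|P|/q$ of them.

Finally, $q\le|\Omega|$, and each round of Step~1 finds a vertex of a linear
program with $0/1$ coefficients whose right-hand sides are multiples of
$1/(2q)$ bounded by $|\Omega|$. So the running time is polynomial.
\end{proof}

It remains to check that the cells of a minwise independent family are large.
The reason is that the family has at least $e^{d-o(d)}$ members, while a level
has at most $d2^{d-1}$ cells.

\begin{prop}\label{prop:lcm}
For every $d\ge40$ we have $L_{d+1}\ge d^32^d$.
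\end{prop}

\begin{proof}
For $d\ge100$ we have $3\ln d\le0.14\,d$, so~\eqref{eq:RS} gives
$\ln(d^32^d)\le0.84\,d<\ln L_{d+1}$. Both sides of the claim are
non-decreasing in $d$, so the following table covers the other values.
\[
\begin{array}{c|l|l}
\text{range of }d&L_{d+1}\text{ at the left end}&d^32^d\text{ at the right end}\\
\hline
40\text{--}41&L_{41}>2.1\cdot10^{17}&<1.6\cdot10^{17}\\
42\text{--}45&L_{43}>9.4\cdot10^{18}&<3.3\cdot10^{18}\\
46\text{--}51&L_{47}>4.4\cdot10^{20}&<3.0\cdot10^{20}\\
52\text{--}59&L_{53}>1.6\cdot10^{23}&<1.2\cdot10^{23}\\
60\text{--}69&L_{61}>5.9\cdot10^{26}&<2.0\cdot10^{26}\\
70\text{--}81&L_{71}>5.6\cdot10^{30}&<1.3\cdot10^{30}\\
82\text{--}99&L_{83}>8.0\cdot10^{36}&<6.2\cdot10^{35}
\end{array}
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $q=1$, let every $f_c$ be constantly $1$. Otherwise fix
$c\in\{0,\dots,g-1\}$. For $i\in[q-1]$, let $\mathcal P_i$ be the partition of
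$\Omega=F$ by the cells of level $j=cq+i$; note that $j\le d$. By
Proposition~\ref{prop:cells}, each $P\in\mathcal P_i$ has size $Nw_d(j)$. We
verify the two hypotheses of Proposition~\ref{prop:round}.

\smallskip\noindent\emph{Integrality.} The number $gN=\lcm(N,d+1)$ is a
multiple of $L_{d+1}$. Also
\[
w_{d+1}(j+1)=\int_0^1t^j(1-t)^{d-j}\,dt
=\sum_{l=0}^{d-j}\binom{d-j}l\frac{(-1)^l}{j+l+1},
\]
and every denominator here divides $L_{d+1}$. By~\eqref{eq:w}, it follows that
$j|P|/q=gN\,w_{d+1}(j+1)$ is an integer. So is $i|P|/q=j|P|/q-c|P|$.

\smallskip\noindent\emph{Size.} The bound
$\binom{d-1}{j-1}\le\frac38\,2^{d-1}$ holds for $d=4$, and hence for all
$d\ge4$ by Pascal's rule. With Proposition~\ref{prop:lcm} it gives
\[
|P|=\frac{gN}{g\,d\binom{d-1}{j-1}}
\ge\frac{d^32^d}{g\,d\cdot\frac38\,2^{d-1}}
=\frac{16d^2}{3g}\ge\frac{4(d+1)^2}g\ge4q^2.
\]
Let $f_c$ be the map provided by Proposition~\ref{prop:round}. As
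$g\le d+1\le N$, all the tables are found in time polynomial in $N$.

Now let $C$ be a cell of any level $j\in[d]$. Write $j=c_0q+i$ with
$0\le c_0<g$ and $0\le i<q$, and condition on $\pi\in C$. If $c<c_0$ then
$\rho\le j$, and if $c>c_0$ then $\rho>j$. If $c=c_0$, then $\rho\le j$ means
$f_{c_0}(\pi)\le i$. This has probability $i/q$, by the choice of $f_{c_0}$
when $i\ge1$ and trivially when $i=0$. Therefore
\[
\Pr[\rho\le j\mid\pi\in C]=\frac{c_0+i/q}g=\frac j{d+1},
\]
and $\pi'$ is minwise independent by Proposition~\ref{prop:criterion}. The
output $\pi'$ determines $\pi$ and $\rho$, and $\rho$ determines $c$. So $\pi'$
is uniform on a family of $gN$ distinct permutations, which extends $F$. This
proves~(a).

The old ranks are transformed by the increasing map
$h\mapsto h+\mathbf 1[h\ge\rho]$, which commutes with taking a minimum. The new
feature contributes the rank $\rho$ exactly when $b=1$. This proves~(b).

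Lastly, a family that extends $F$ contains equally many lifts of each member of
$F$, so $N$ divides its size. If it is minwise independent, then $d+1$ divides
its size too.
\end{proof}

The tables in Theorem~\ref{thm:main} depend on $F$. One might hope for a
single cheap rule that serves all minwise independent permutations. The next
theorem excludes this.

\begin{theorem}\label{thm:barrier}
Let $d\ge3$. Suppose that a rule computes $\rho$ from $\pi$ and fresh fair bits
alone, and that $\lift(\pi,\rho)$ is minwise independent for every minwise
independent distribution of $\pi$ on $S_d$. Then, on every input, every
terminating run of the rule reads at least $\log(d+1)-1$ bits.
\end{theorem}

\begin{proof}
Fix $j$ with $2\le j\le d-1$ and a cell $C$ of level $j$. Let $\varphi(\pi)$ be
the probability that $\rho\le j$ on input $\pi$. Let $t_i\pi$ be $\pi$ with the
features of ranks $i$ and $i+1$ exchanged. This exchange alters the cell of
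$\pi$ only at levels $i$ and $i+1$.

Take $\pi\in C$ and $i\in[d-1]\setminus\{j-1,j\}$, so that $t_i\pi\in C$. Put
$\tau=t_j\pi$ if $i<j-1$, and $\tau=t_{j-1}\pi$ if $i>j$. Neither $\tau$ nor
$t_i\tau$ lies in $C$. The two exchanges involve disjoint pairs of ranks. So at
each level the pair $\{\pi,t_i\tau\}$ occupies the same cells, with
multiplicity, as the pair $\{t_i\pi,\tau\}$.

Modify the uniform distribution on $S_d$ by giving mass $2/d!$ to each
permutation in the first pair and mass $0$ to each in the second. All cell
probabilities are unchanged, so the result is minwise independent. Applying
\eqref{eq:criterion} on $C$ to both distributions and subtracting, we get
$\varphi(\pi)=\varphi(t_i\pi)$.

The exchanges $t_i$ with $i\notin\{j-1,j\}$ connect $C$. Hence $\varphi$ is
constant on $C$, and by~\eqref{eq:criterion} it equals $j/(d+1)$. As this holds
for all such $j$ and $C$, no value of $\rho$ has probability above $2/(d+1)$ on
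any input. A terminating run that reads $k$ bits has probability $2^{-k}$, so
$k\ge\log(d+1)-1$.
\end{proof}

\subsection{Algorithm for multiple feature insertions --
$\mathrm{multipleExactLift}$}

Theorem~\ref{thm:barrier} concerns one insertion in isolation. We now show that
$n$ insertions together cost little more than $n$ bits, even when nothing is
known about the distribution of $\pi$.

Let $\sigma\in S_n$, and let $R=(R_1<\dots<R_n)$ be ranks in $[d+n]$. Define
$\mrg(\pi,\sigma,R)\in S_{d+n}$ by giving feature $d+x$ the rank
$R_{\sigma(x)}$ for $x\in[n]$, and filling the other ranks with the old
features in the order $\pi$. Let $G_i$ be the distribution function of the
$i$th smallest element of a uniformly random $n$-subset of $[d+n]$:
\begin{equation}\label{eq:G}
G_i(r)=\binom{d+n}n^{-1}\sum_{l=i}^n\binom rl\binom{d+n-r}{n-l}
\qquad(0\le r\le d+n).
\end{equation}

Algorithm~\ref{alg:block} orders the new features. It is a version, with a real
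seed, of the level-by-level construction of~\cite{TIS,SI}.
Algorithm~\ref{alg:multi} interleaves them with the old features. The $4^d$
construction of~\cite{BCFM} also interleaves two blocks, using a uniformly
random subset of the ranks. Our saving comes from reading all the $R_i$ off the
same quantile $u$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$n$ and $v\in[0,1)$.}
\KwOut{$\sigma\in S_n$.}
$A\gets\emptyset$ and $y\gets v$\;
\For{$j=1,\dots,n$}{
 $t\gets\lfloor y/w_n(j)\rfloor$\;
 $x\gets$ the $(t+1)$st smallest element of $[n]\setminus A$\;
 $s\gets|\{a\in A:a<x\}|$\;
 $\sigma(x)\gets j$, \ $A\gets A\cup\{x\}$, \ $y\gets y+(s-t)\,w_n(j)$\;
}
\Return $\sigma$\;
\caption{$\mathrm{blockPerm}(n,v)$.}\label{alg:block}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$d$ and $n$.}
\KwOut{$(\sigma,R)$, which describes $\pi'=\mrg(\pi,\sigma,R)$.}
Let $u,v$ be independent and uniform in $[0,1)$, with their binary digits drawn
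only as needed\;
$\sigma\gets\mathrm{blockPerm}(n,v)$\;
\lFor{$i=1,\dots,n$}{$R_i\gets\min\{r:G_i(r)>u\}$}
\Return $(\sigma,R)$\;
\caption{$\mathrm{multipleExactLift}(d,n)$.}\label{alg:multi}
\end{algorithm}

\begin{example}
For $d=3$ and $n=2$, as $u$ increases, $R$ runs through
\[
(1,2),\ (1,3),\ (1,4),\ (2,4),\ (2,5),\ (3,5),\ (4,5)
\]
with probabilities $0.1,\ 0.2,\ 0.1,\ 0.2,\ 0.1,\ 0.2,\ 0.1$. Only $nd+1=7$ of
the ten pairs occur, yet each of $R_1$ and $R_2$ is distributed as for a
uniform pair.
\end{example}

\begin{theorem}\label{thm:batch}
Let $d,n\ge1$, and let $\pi\in S_d$ be any minwise independent random
permutation. Draw $(\sigma,R)$ by Algorithm~\ref{alg:multi}, independently of
$\pi$.
\begin{enumerate}
\item[(a)] The permutation $\pi'=\mrg(\pi,\sigma,R)$ is minwise independent.
\item[(b)] In expectation, the algorithm reads at most $n+3\log(d+n)+5$ fair
bits and runs in time polynomial in $n$ and $\log d$.
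\item[(c)] If the new features have values $b_1,\dots,b_n$ in $X'$, then
\[
\minhash_{\pi'}(X')=\min\Bigl(h_{old}+|\{i:R_i-i<h_{old}\}|,\
\min_{x:\,b_x=1}R_{\sigma(x)}\Bigr).
\]
\end{enumerate}
\end{theorem}

We need three propositions. A \emph{fibre} of a map is a non-empty preimage of
a single value, and all intervals below are closed on the left and open on the
right.

\begin{prop}\label{prop:block}
For uniform $v$, the permutation $\sigma=\mathrm{blockPerm}(n,v)$ is minwise
independent. The map $v\mapsto\sigma$ has at most $n2^{n-1}$ fibres, and each
is an interval.
\end{prop}

\begin{proof}
Let $T_j=\{(A,y):A\subseteq[n],\ |A|=j,\ 0\le y<1/\binom nj\}$. This is a
disjoint union of intervals, one for each $A$, of total length $1$. We have
\[
1\Big/\binom n{j-1}=(n-j+1)\,w_n(j),\qquad 1\Big/\binom nj=j\,w_n(j).
\]
Step $j$ cuts the interval of $A$ in $T_{j-1}$ into pieces of length $w_n(j)$,
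one for each $x\notin A$. It translates the piece $(A,x)$ onto one of the $j$
pieces of the interval of $A\cup\{x\}$ in $T_j$, namely the one numbered by the
place of $x$ in that set. So step $j$ is a length-preserving bijection
$T_{j-1}\to T_j$. By induction the state before step $j$ is uniform on
$T_{j-1}$. Hence each cell $C(A,x)$ of level $j$ has probability $w_n(j)$, and
Proposition~\ref{prop:cells} applies.

A given output $\sigma$ fixes $A$, $t$ and $s$ at every step, so that $y-v$ is
a known constant at every step. Its fibre is the intersection of the $n$
intervals of $v$ given by $t\,w_n(j)\le y<(t+1)\,w_n(j)$. It is thus an
interval, and at its left endpoint we have $y=t\,w_n(j)$ at some step $j$.
Since the steps are bijections, each state $(A,t\,w_n(j))\in T_{j-1}$ arises
from only one $v$. There is one such state for each pair $(A,x)$ with
$x\notin A$, and there are $n2^{n-1}$ such pairs.
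\end{proof}

\begin{prop}\label{prop:ranks}
In Algorithm~\ref{alg:multi} we always have $R_1<\dots<R_n$, and $R_i$ has
distribution function $G_i$. The map $u\mapsto R$ has at most $nd+1$ fibres,
and each is an interval.
\end{prop}

\begin{proof}
We have $R_i\le r$ exactly when $u<G_i(r)$, which gives the distribution. If
the $(i+1)$st element of a set is at most $r$, then its $i$th element is at
most $r-1$. So $G_{i+1}(r)\le G_i(r-1)$, and hence $R_i\le R_{i+1}-1$. The
fibre of $R$ is $\bigcap_i[G_i(R_i-1),G_i(R_i))$. Each $R_i$ is non-decreasing
in $u$ with values in $\{i,\dots,i+d\}$, so $R$ changes at most $nd$ times.
\end{proof}

\begin{prop}\label{prop:merge}
Let $\pi\in S_d$, $\sigma\in S_n$ and $R=(R_1<\dots<R_n)$ be mutually
independent. If $\pi$ and $\sigma$ are minwise independent and each $R_i$ has
distribution function $G_i$, then $\pi'=\mrg(\pi,\sigma,R)$ is minwise
independent.
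\end{prop}

\begin{proof}
Regard $\sigma$ as a ranking of the new features, and put $R_0=0$ and
$R_{n+1}=d+n+1$. Take a cell $C(A,x)$ of $S_{d+n}$, of level $r$. Split $A$
into its old part $A_0$ and its new part $A_1$, and let $l=|A_1|$.

\smallskip\noindent\textbf{Case 1:} $x$ is new. Then $\pi'\in C(A,x)$ if and
only if
\[
R_{l+1}=r,\qquad\pred_\sigma(x)=A_1,\qquad\pi(A_0)=\{1,\dots,|A_0|\}.
\]
\noindent\textbf{Case 2:} $x$ is old. Then $\pi'\in C(A,x)$ if and only if
\[
R_l<r<R_{l+1},\qquad\pred_\pi(x)=A_0,\qquad\sigma(A_1)=\{1,\dots,l\}.
\]
In each case the three events are independent. By
Proposition~\ref{prop:cells}, the events concerning $\pi$ and $\sigma$ have the
same probabilities as for uniform permutations. Since $R_{l+1}\le r$ implies
$R_l\le r-1$, we have
\[
\Pr[R_l<r<R_{l+1}]=\Pr[R_l\le r-1]-\Pr[R_{l+1}\le r].
\]
So in both cases the probability of the event concerning $R$ depends only on
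the distributions of the individual $R_i$. It is therefore the same as for a
uniform $n$-subset.

Thus every cell has the probability that it would have if $\pi$, $\sigma$ and
$R$ were independent and uniform. In that case $\pi'$ is uniform on $S_{d+n}$,
because $\mrg$ is a bijection. Proposition~\ref{prop:cells} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Part~(a) follows from Propositions~\ref{prop:block}, \ref{prop:ranks}
and~\ref{prop:merge}.

For~(b) we use the interval method of sampling~\cite{HH}. Suppose a map on
$[0,1)$ has at most $K$ fibres, all of them intervals. Draw binary digits of
its argument until the dyadic interval they define lies within one fibre. More
than $k$ digits are needed only if, after $k$ digits, this interval has an
endpoint of a fibre in its interior. That has probability at most
$\min(1,K2^{-k})$. Summing over $k\ge0$, the expected number of digits is at
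most $\lceil\log K\rceil+2\le\log K+3$. For $v$ and $u$ together this gives
\[
\log(n2^{n-1})+\log(nd+1)+6\le n+3\log(d+n)+5.
\]
To test whether to stop, evaluate the map at the left end of the dyadic
interval, and compute the fibre as in Propositions~\ref{prop:block}
and~\ref{prop:ranks}. The rationals $w_n(j)$ and $G_i(r)$ have
$O(n\log(d+n))$ bits, and each $R_i$ is found by binary search
using~\eqref{eq:G}. So the test after $k$ digits takes time polynomial in $n$,
$\log d$ and $k$. The tail bound $K2^{-k}$ then gives the expected running
time.

For~(c), exactly $R_i-i$ old features precede rank $R_i$. So the old feature of
rank $h$ moves to rank $h+|\{i:R_i-i<h\}|$. This is increasing in $h$, and the
formula follows.
\end{proof}

\section{Algorithm for feature deletion and mixed updates}\label{sec:deletion}

Deleting a feature preserves minwise independence, and $\mathrm{dropHash}$
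of~\cite{PK} updates the sketch. What we add is that a deletion can pay for a
later insertion. We keep a permutation $\Pi$ of a pool of $M$ \emph{labels}.
Each current feature holds one label, and the other labels are \emph{spare}.
The current permutation ranks the features in the $\Pi$-order of their labels.
Initially $M=d$ and $\Pi=\pi$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{an insertion or a deletion of a feature, at any position.}
\eIf{the update is an insertion}{
 \If{no label is spare}{
  version (a): add one label to $\Pi$ by Algorithm~\ref{alg:lift}\;
  version (b): add $\lceil\log^2(2M)\rceil$ labels to $\Pi$ by
  Algorithm~\ref{alg:multi}\;
 }
 Give the feature the spare label with the smallest name\;
 $\rho\gets$ its rank among the labels in use\;
 Update each sketch by lines 3--4 of Algorithm~\ref{alg:lift}\;
}{
 $\rho\gets$ the current rank of the feature; make its label spare\;
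 For each sketch with $h_{old}\ne\rho$, set
 $h_{new}\gets h_{old}-\mathbf 1[h_{old}>\rho]$\;
 Recompute each sketch with $h_{old}=\rho$ from its data point\;
}
\caption{$\mathrm{dynamicHash}$, in two versions.}\label{alg:dynamic}
\end{algorithm}

\begin{theorem}\label{thm:dynamic}
Let $\pi\in S_d$ be minwise independent. Fix any sequence of insertions and
deletions, and let $D\ge2$ be the largest dimension that occurs, including the
initial one. The algorithm is not told $D$. In both of the following settings,
after each update of Algorithm~\ref{alg:dynamic}, the current permutation is
minwise independent and every sketch is the corresponding $\minhash$ value.
\begin{enumerate}
\item[(a)] Let $d\ge40$ and let $\pi$ be uniform on a family of size $N$. In
version~(a), the permutation $\pi$ and all later random choices together have
exactly $\lcm(N,L_D)$ outcomes, which are equally likely. No algorithm that
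maintains minwise independence can derive $\pi$ and its own choices from fewer
equally likely outcomes.
\item[(b)] Let $d\ge1$. The expected total number of fair bits read by
version~(b) is at most
\[
(D-d)\bigl(1+O(1/\log D)\bigr)+O(\log^2D).
\]
After $O(d)$ preprocessing of $\pi$, an update takes expected time
$(\log D)^{O(1)}$. In addition, each sketch takes $O(1)$ operations per
insertion and $O(\log D)$ expected operations per deletion. When $d=1$, every
algorithm that maintains minwise independence reads at least $D-1$ fair bits.
\end{enumerate}
\end{theorem}

\begin{proof}
The pool sizes and the assignment of labels to features depend only on the
update sequence. By Theorem~\ref{thm:main} or Theorem~\ref{thm:batch}, $\Pi$ is
minwise independent at all times. A fixed set of current features corresponds
to a fixed set of labels, so the current permutation is minwise independent
too.

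Enlarging the pool does not reorder the existing labels. So an insertion
replaces the current permutation by its lift at rank $\rho$, and the sketch
update is correct as in Theorem~\ref{thm:main}(b). A deletion lowers the ranks
above $\rho$ by one. It changes the first feature of a point only when
$h_{old}=\rho$, and then the sketch is recomputed.

\smallskip\noindent\textbf{Version (a).} The pool grows from $d$ to $D$ labels,
one at a time. The final $\Pi$ determines $\pi$ and all the choices of $c$, and
it is uniform on the family $F_D$ of Corollary~\ref{cor:chain}. For any
algorithm, the number of equally likely outcomes is a multiple of $N$, because
$\pi$ is uniform on $N$ values. It is also a multiple of $L_D$, by
Definition~\ref{def:minwise} at a moment when the dimension is $D$.

\smallskip\noindent\textbf{Version (b), random bits.} A block is added to a
pool of size $M$ only when the dimension is about to become $M+1$, so $M<D$. By
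Theorem~\ref{thm:batch}, each block costs at most its size plus $O(\log D)$
bits in expectation. The last block thus costs $O(\log^2D)$. The other blocks
have total size at most $D-d$, and it remains to count them.

Those added when $M\ge\sqrt D$ have size at least $\frac14\log^2D$. There are
at most $4(D-d)/\log^2D$ of them, so their overhead is $O((D-d)/\log D)$. At
most $\sqrt D$ blocks are added when $M<\sqrt D$, and none unless $d<\sqrt D$.
In that case their overhead $O(\sqrt D\log D)$ is also $O((D-d)/\log D)$.

\smallskip\noindent\textbf{Version (b), time.} Keep the labels in $\Pi$-order
in a balanced search tree whose nodes count the labels, and the labels in use,
in their subtrees. Keep the features in order of position in a second such
tree, and the spare labels in a heap. The pool has size $O(D)$, so a rank query
or a change takes $O(\log D)$ operations. A block is sampled in expected time
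$(\log D)^{O(1)}$, and its labels are inserted at ranks $R_1,\dots,R_n$ in this
order.

Store each point $X$ as a list of its features. A deletion forces the sketch of
$X$ to be recomputed with probability $1/|X|$ if the deleted feature is in $X$,
and never otherwise. Recomputing takes at most $|X|$ rank queries, so the
expected number of queries is at most one.

\smallskip\noindent\textbf{Version (b), lower bound.} Consider a moment when
the dimension is $D$. Each permutation lies in a cell of level
$\lceil D/2\rceil$, so by Proposition~\ref{prop:cells} its probability is at
most
\[
w_D(\lceil D/2\rceil)=\frac1{D\binom{D-1}{\lfloor(D-1)/2\rfloor}}
\le2^{-(D-1)}.
\]
If $d=1$, the permutation is a function of the bits read so far. A run that has
read $k$ bits has probability $2^{-k}$, so $k\ge D-1$.
\end{proof}

\begin{remark}
A sketch with several coordinates uses an independent copy of
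Algorithm~\ref{alg:dynamic} for each. At any fixed time, the number of agreeing
coordinates of two non-empty points is then binomial, with success probability
equal to their Jaccard similarity. The usual estimator therefore has exactly
the distribution it would have after recomputing $\minhash$ from scratch.
\end{remark}

\section{Conclusion and open questions}\label{sec:conclusion}

Exact minwise independence can be maintained under feature insertions and
deletions, with no assumption of sparsity or of random positions. From
dimension $40$ on, the smallest achievable family size is the one dictated by
divisibility. When fair bits are counted, about one bit per dimension is
necessary, and it suffices with polylogarithmic update time. Our results are
theoretical, and we have not measured running times. The following questions
remain open.
\begin{itemize}
\item Does Theorem~\ref{thm:main} hold for all $d<40$? The proof uses $d\ge40$
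only to make the cells large.
\item Is there a chain as in Corollary~\ref{cor:chain} in which the rank of
each new feature is computable in time polynomial in the dimension?
\item Can the overhead $O(D/\log D)$ in Theorem~\ref{thm:dynamic}(b) be made
polylogarithmic while keeping the update time polylogarithmic?
\item What can be guaranteed when the updates depend on earlier sketch values?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems.
\emph{Discrete Appl.\ Math.} 3 (1981), 1--8.

\bibitem{BCFM} A.~Z. Broder, M.~Charikar, A.~M. Frieze and M.~Mitzenmacher.
Min-wise independent permutations. \emph{J.~Comput.\ System Sci.} 60 (2000),
630--659. Preliminary version in STOC 1998.

\bibitem{BSS} M.~Bury, C.~Schwiegelshohn and M.~Sorella. Efficient similarity
search in dynamic data streams. arXiv:1605.03949.

\bibitem{CHL} X.~Chen, S.~Huang and X.~Li. Explicit min-wise hash families with
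optimal size. SODA 2026. arXiv:2510.10431.

\bibitem{CHLW} X.~Chen, S.~Huang, X.~Li and H.~Wang. Bounded independence for
$k$-min-wise hashing: tight bounds and limitations of structured hashing.
arXiv:2607.27157.

\bibitem{HH} T.~S. Han and M.~Hoshi. Interval algorithm for random number
generation. \emph{IEEE Trans.\ Inform.\ Theory} 43 (1997), 599--611.

\bibitem{Indyk} P.~Indyk. A small approximately min-wise independent family of
hash functions. \emph{J.~Algorithms} 38 (2001), 84--90.

\bibitem{IR} E.~Iurlano and G.~R. Raidl. SAT-based search for minwise
independent families. arXiv:2412.11811.

\bibitem{PK} R.~Pratap and R.~Kulkarni. Minwise-independent permutations with
insertion and deletion of features. arXiv:2308.11240.

\bibitem{RS} J.~B. Rosser and L.~Schoenfeld. Approximate formulas for some
functions of prime numbers. \emph{Illinois J.~Math.} 6 (1962), 64--94.

\bibitem{SI} T.~Shinozaki and T.~Itoh. A polynomial time sampling algorithm for
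an optimal family of min-wise independent permutations.
\emph{RIMS K\^oky\^uroku} 1093 (1999).

\bibitem{TI} Y.~Takei and T.~Itoh. A characterization of min-wise independent
permutations families. \emph{RIMS K\^oky\^uroku} 1093 (1999).

\bibitem{TIS} Y.~Takei, T.~Itoh and T.~Shinozaki. Constructing an optimal
family of min-wise independent permutations. \emph{IEICE Trans.\ Fundamentals}
E83-A (2000), 747--755.

\end{thebibliography}
\end{document}
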